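# Unbiased Estimators That Beat the MLE under Randomly Observed Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fading, decentralized estimators are measured against the centralized maximum likelihood estimator (MLE), which is optimal among estimators that are unbiased for every realization of the channel gains. We ask whether an estimator that is unbiased in the ordinary sense can have a smaller variance at every parameter value. We answer this for every distribution of the observed Fisher information $U$. First, unless $U$ is constant, any improvement on the MLE can be turned into an exactly unbiased one. Second, when the MLE has finite variance, an improvement exists if and only if an explicit scalar differential equation, built from the law of $U$, has a positive solution that tends to zero. For fading with diversity order $\gamma$, the condition is $\gamma<3/2$ for a real amplitude and $\gamma<2$ for a complex one. An example shows that the usual recurrence test for admissibility is not necessary. Finally, for linear regression with a random design, we show under a second-moment condition that an unbiased estimator beats least squares exactly when a matrix measuring the fluctuation of the inverse information has rank at least three.

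## I. Introduction

When sensors observe a parameter through fading channels, the Fisher information $U$ that they collect is random. Yilmaz and Wang [1] built a sequential decentralized framework around this fact, and related schemes treat continuous-time observations [2] and vector parameters [3]. The benchmark in [1], [3] is the centralized MLE $\hat x$, which attains the Cramér–Rao bound conditionally on the gains. For a $d$-dimensional parameter its variance is $d\,\mathsf E[1/U]$, the averaged bound of [4].

That bound applies to *conditionally* unbiased estimators, and it is noted in [1] that ordinary unbiasedness is a weaker requirement. We ask whether the difference matters: *can an exactly unbiased estimator use the same samples and have a smaller variance than the MLE at every $x$?*

Improvement at a single point is easy (cf. [5]). If $\mathsf EU^2<\infty$, the unbiased estimator $U\hat x/\mathsf EU$ has variance $d/\mathsf EU$ at $x=0$. For random $U$, however, its variance is unbounded in $x$.

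Improvement at all points has mostly been studied with bias allowed. It is possible for $d\ge3$ [6]. It is impossible for $d=1$ if $\mathsf EU^{-3/2}<\infty$ [7], and for $d=2$ under a condition slightly stronger than $\mathsf EU^{-2}<\infty$ [6]. Such conditions cannot simply be dropped [8]. In particular, Foster and George [9] showed that the MLE of a scalar normal mean can be inadmissible when its variance is an ancillary statistic. Following Brown [10], Eaton [11] gave sufficient conditions for admissibility through the recurrence of a Markov chain. We know of no explicit condition that is necessary and sufficient for every law of $U$.

For regression with a random design, Brown [12] showed that least squares can be inadmissible for a single coefficient. The closest result to our question is that of Spiess [13], whose unbiased estimator of a treatment effect dominates least squares when there are at least three exogenous Gaussian controls. His estimator does not require the covariance of the controls. We assume a known design law, but treat general laws and prove a converse.

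Our results are as follows.

1. If $U$ is not constant, the MLE is beaten by an unbiased estimator as soon as it is beaten at all (Theorem 1).
2. One nonlinear differential equation decides whether it is beaten, with no regularity assumption on the law of $U$ (Theorem 2). This criterion differs from the recurrence test (Proposition 1).
3. For matrix-valued information, the answer is a rank condition (Theorem 3).

We write $p_s$ for the density of $\mathcal N(0,sI_d)$, and set $P_sf=p_s*f$, $\beta=d/2$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The variance of a vector is the trace of its covariance. The letters $c,C$ denote positive constants that may change between lines, and $f\asymp g$ means $cg\le f\le Cg$.

Section II sets up the problem and Section III shows how to remove bias. Section IV gives the two criteria, Section V applies them to fading models, and Section VI concludes. Proofs are collected in the appendices.

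## II. Problem Formulation and Background

As in [1], sensor $k=1,\dots,K$ observes a nonzero gain $h_t^k$ and
$$y_t^k=xh_t^k+w_t^k,\qquad w_t^k\sim\mathcal N_c(0,\sigma_k^2). \tag{1}$$
The noise samples are independent of each other and of the gains. The law of the gains is known and does not depend on $x$. Sampling ends at a finite stopping time $T\ge1$ that depends only on the gains. The observed Fisher information and the MLE are
$$U_t=\sum_{k}\sum_{i\le t}\frac{2|h_i^k|^2}{\sigma_k^2},\qquad \hat x=\frac1{U_T}\sum_k\sum_{i\le T}\frac{2(h_i^k)^*y_i^k}{\sigma_k^2}. \tag{2}$$
Examples of $T$ are a fixed sample size $n$, the rule
$$\mathcal T=\min\{t:U_t\ge\mathcal I\} \tag{3}$$
of [1], and its truncation $\min(\mathcal T,n)$.

Put $U=U_T$ and $v=1/U$. The law of $v$ does not depend on $x$, and
$$\hat x\mid v\sim\mathcal N(x,vI_d). \tag{4}$$
Here $d=2$ for a complex amplitude. For a real amplitude we keep the real part of $\hat x$, and $d=1$. We treat (4) for all $d\ge1$, with $x$ ranging over $\mathbb R^d$.

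An estimator $\check x$ is *unbiased* if $\mathsf E_x\check x=x$ for all $x$. It *beats* the MLE if its mean squared error (MSE) is finite and at most $d\,\mathsf Ev$ for all $x$, with strict inequality for some $x$.

The likelihood is proportional to $\exp(Ux\cdot\hat x-U|x|^2/2)$, so $(v,\hat x)$ is sufficient. Rao–Blackwellization preserves the mean and does not increase the MSE. It is therefore enough to consider $\check x=\hat x+g(v,\hat x)$. When $\mathsf Ev<\infty$, the reduction in MSE is $L-Q$, where
$$L(x)=-2\,\mathsf E_x[(\hat x-x)\cdot g],\qquad Q(x)=\mathsf E_x|g|^2. \tag{5}$$
For a bounded vector field $F$, Stein's identity [14] takes the form
$$\mathsf E_x[(\hat x-x)\cdot F(\hat x)\mid v]=v\,\mathrm{div}\,P_vF(x). \tag{6}$$

Let $J(f,w)=\int|\nabla f|^2/w$. The next lemma is a form of the classical method of [15], [16]. We allow a signed test function $f$ that differs from the weight $w$, which is what leads to an exact criterion.

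**Lemma 1.** *Suppose that $\mathsf Ev<\infty$ and $\hat x+g$ beats the MLE. Then $0<Q\le L\le4d\,\mathsf Ev$ everywhere. For all integrable $f$ and all integrable $w\ge0$ with $\int w>0$,*
$$\Big(\int fL\Big)^2\le4\,\mathsf E\big[v^2J(P_vf,P_vw)\big]\int wL. \tag{7}$$

*Proof:* See Appendix A.

## III. Unbiased Estimators

If $U$ is constant, as it is without fading, the Cramér–Rao inequality shows that no unbiased estimator beats the MLE. Suppose that $U$ is not constant. Choose $s_0$ so that, given the event $B=\{v<s_0\}$, the variable $v$ has mean $\mu$ and variance $\nu>0$. The bounded weight
$$a(v)=\frac{\mathbb 1_B}{\Pr(B)}\Big(1-\frac{\mu(v-\mu)}{\nu}\Big)$$
satisfies
$$\mathsf E\,a(v)=1,\qquad \mathsf E[v\,a(v)]=0. \tag{8}$$

By (6), the effect of a correction on $L$ is weighted by $v$, while its effect on the bias is not. A correction weighted by $a(v)$ can therefore cancel a bias without changing $L$. The device resembles the extrapolation to zero noise of [17].

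Given an estimator $\hat x+g$ with bias $b(x)=\mathsf E_xg$, define
$$\check x=\hat x+\varepsilon\Big\{[P_{s_0}g(v,\cdot)](\hat x)-a(v)\,[P_{s_0-v}b](\hat x)\Big\},\qquad \varepsilon=\frac1{2(1+\sqrt{\mathsf Ea^2})^2}. \tag{9}$$
The second term in braces is zero outside $B$.

**Theorem 1.** *Suppose that $U$ is not almost surely constant.*

*(a) If $\mathsf Ev<\infty$ and $\hat x+g$ beats the MLE, then (9) is unbiased, and for every $x$*
$$\mathrm{Var}_x(\check x)\le d\,\mathsf Ev-\varepsilon P_{s_0}(L-Q/2)(x)<d\,\mathsf Ev .$$

*(b) If $\mathsf Ev=\infty$, then $a(v)\hat x$ is unbiased and beats the MLE.*

*Proof:* See Appendix B.

The estimator (9) uses only the two statistics that the fusion center of [1] tracks. It is biased conditionally on the gains, so it does not contradict the conditional optimality proved there.

## IV. Performance Analysis

### A. Scalar Fisher Information

It remains to decide when the MLE can be beaten if $\mathsf Ev<\infty$. For $\tau\ge0$ we always write $s=e^\tau$. Define
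$$q(\tau)=\frac1s\,\mathsf E\big[v^2e^{-v/s}\big],\qquad \phi(\tau)=\int_\tau^\infty q=\mathsf E\big[v(1-e^{-v/s})\big]. \tag{10}$$
The function $q$ is positive and continuous, $e^\tau q(\tau)$ is increasing, and $q\le\phi$. Consider the equation
$$Z'(\tau)=-\frac d2\cdot\frac{q(\tau)Z(\tau)}{q(\tau)+Z(\tau)},\qquad Z(0)>0. \tag{11}$$
Since $|Z'|\le\beta Z$, every solution exists on $[0,\infty)$ and is positive and decreasing. The criterion is:

**(C)** Some solution of (11) tends to zero as $\tau\to\infty$.

**Theorem 2.** *Let $d\ge1$, and let $U$ have any law with $\mathsf E[1/U]<\infty$.*

*(a) Some estimator beats the MLE if and only if (C) holds.*

*(b) Some unbiased estimator beats the MLE if and only if (C) holds and $U$ is not almost surely constant. Its variance can then be made strictly smaller at every $x$.*

*Proof:* Part (a) is proved in Appendices C–E. Part (b) follows from (a), Theorem 1 and the Cramér–Rao inequality for constant $U$.

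One may think of $Z(\tau)$ as the average improvement over $|x|\lesssim e^{\tau/2}$, which must tend to zero. Because the improvement is nowhere negative, this average cannot fall faster than the volume grows. Its rate of decrease is also limited by $q(\tau)$. Equation (11) combines the two limits.

Two integral tests settle most cases.

**Corollary 1.** *Let $\mathsf Ev<\infty$.*

*(a) If $\int_0^\infty e^{-\beta\tau}q(\tau)^{-1}d\tau<\infty$, then (C) holds. This is always so for $d\ge3$.*

*(b) If $\int_0^\infty e^{-\beta\tau}\phi(\tau)^{-1}d\tau=\infty$, then (C) fails.*

*Proof:* See Appendix F.

Test (b) is a recurrence condition of the type in [11]. It is the Chung–Fuchs criterion [18] for the random walk with steps $\mathcal N(0,2v^*I_d)$, where $v^*$ is drawn at each step from the size-biased law of $v$. The next result shows that this walk can be transient although the MLE cannot be beaten.

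**Proposition 1.** *Let $d=1$, $v_j=2^{2^j}$ for $j\ge0$, and $\Pr(v=v_j)\propto v_j^{-5/4}$. Then the integral in Corollary 1(b) is finite and $\mathsf Ev^{5/4}=\infty$, but no estimator beats the MLE.*

*Proof:* See Appendix G.

### B. Matrix Fisher Information

In the Gaussian regression model $y_t=H_t^{\mathsf T}x+w_t$ of [3], the observed information is a matrix $U$. We assume that it is invertible at the stopping time. With $\Sigma=U^{-1}$, the least squares estimator satisfies $\hat x\mid\Sigma\sim\mathcal N(x,\Sigma)$, and $(\Sigma,\hat x)$ is sufficient.

We estimate $Ax$ for a fixed matrix $A$, which may be the identity or a single row. Beating $A\hat x$ is defined as before. Put
$$M=\mathsf E\big[(\Sigma-\mathsf E\Sigma)A^{\mathsf T}A(\Sigma-\mathsf E\Sigma)\big]. \tag{12}$$

**Theorem 3.** *Suppose that $\mathsf E\|\Sigma\|^2<\infty$. Some unbiased estimator of $Ax$ beats $A\hat x$ if and only if $\operatorname{rank}M\ge3$. In that case the estimator (19) has a strictly smaller variance at every $x$.*

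*Proof:* See Appendix H.

## V. Application to Fading Channels

We say that the diversity order is $\gamma>0$ if $\Pr(U\le u)\asymp u^\gamma$ for small $u$.

**Corollary 2.** *Let $d\in\{1,2\}$.*

*(a) If $\Pr(U\le u)=O(u^{1+d/2})$ as $u\to0$, then no estimator beats the MLE.*

*(b) If the diversity order is $\gamma<1+d/2$, then an unbiased estimator has a smaller variance than the MLE at every $x$.*

*Proof:* See Appendix F.

*The stopping rule (3).* Here $U\ge\mathcal I$, so part (a) applies. For a real or complex amplitude, no estimator using the same samples beats the sequential MLE of [1], whatever its bias.

*Sampling with a deadline.* For independent Nakagami-$m$ gains, $U_n$ is a weighted sum of $Kn$ independent gamma variables of shape $m$. Thus $\gamma=mKn$, both for $T=n$ and for $T=\min(\mathcal T,n)$. If the gains stay constant in time, then $\gamma=mK$ for every $n$. Two Rayleigh branches give $\gamma=2$. The MLE of a complex amplitude then cannot be beaten, although $\mathsf EU^{-2}=\infty$.

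*Real and imaginary parts.* Let $x$ be complex and $3/2\le\gamma<2$. No estimator of $\Re x$ beats $\Re\hat x$, because fixing $\Im x$ gives a problem with $d=1$. The same holds for the imaginary part. Yet an unbiased estimator of $x$ beats $\hat x$. Treating the two parts separately, as in [1], therefore misses an improvement in this range.

*Vector parameters.* Let the regressors $H_t$ be i.i.d. with a density, and stop when $\operatorname{tr}U_t^{-1}$ first falls below a target, as in [3]. Then $\Sigma$ is bounded. It also has a density on the symmetric matrices, since each $U_t$ with $t\ge d$ has one. For $A\ne0$ and $\xi\ne0$, the vector $A\Sigma\xi$ is therefore not constant, so $\operatorname{rank}M=d$. By Theorem 3, each individual coefficient has an unbiased estimator that beats least squares if $d\ge3$, and none has if $d\le2$.

**Table I.** When the MLE can be beaten in model (4).

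| Law of $U$ | By some estimator | By an unbiased estimator |
|---|---|---|
| Constant | $d\ge3$ | never |
| Random, bounded away from zero | $d\ge3$ | $d\ge3$ |
| Diversity order $\gamma$, real $x$ | $\gamma<3/2$ | $\gamma<3/2$ |
| Diversity order $\gamma$, complex $x$ | $\gamma<2$ | $\gamma<2$ |
| Any nonconstant law | $\mathsf E[1/U]=\infty$ or (C) | $\mathsf E[1/U]=\infty$ or (C) |

## VI. Conclusion

For every law of a scalar observed Fisher information, we have determined whether an unbiased estimator can improve on the centralized MLE at all parameter values. Once the information is random, requiring unbiasedness does not change the answer. The stopping rule of [1] excludes any improvement for a single amplitude, whereas the corresponding rule in [3] does not for three or more coefficients.

The constructions need the law of the information to be known. We have not optimized the size of the improvement, analyzed quantized implementations, or treated stopping rules that depend on the noisy observations.

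## Appendix A: Proof of Lemma 1

Both estimators have finite MSE, so $Q$ is finite. Then $Q\le L\le2\sqrt{d\,\mathsf Ev\cdot Q}$, which gives $Q\le L\le4d\,\mathsf Ev$. The laws of $(v,\hat x)$ for different $x$ are mutually absolutely continuous, and $g$ is not almost surely zero. Hence $Q>0$ everywhere.

Since $\mathsf E_x[|\hat x-x||g|]$ is bounded in $x$, Fubini's theorem and the identity $(z-x)p_v(z-x)=-v\nabla_zp_v(z-x)$ give
$$\int fL=2\,\mathsf E\Big[v\int g(v,z)\cdot\nabla P_vf(z)\,dz\Big].$$
Apply the Cauchy–Schwarz inequality with weight $P_vw$, and use
$$\mathsf E\int|g(v,z)|^2P_vw(z)\,dz=\int wQ\le\int wL. \qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Write the expression in braces in (9) as $g_1-g_2$. By Lemma 1, $L$ and $Q$ are bounded, and so is $b$, because $|b|^2\le Q$.

The term $g_1$ averages $g(v,\hat x+\xi)$ over an independent $\xi\sim\mathcal N(0,s_0I_d)$. Adding $\xi$ to $\hat x$ amounts to adding it to $x$. Therefore
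$$\mathsf E_x|g_1|^2\le P_{s_0}Q,\qquad \mathsf E_xg_1=P_{s_0}b,\qquad -2\,\mathsf E_x[(\hat x-x)\cdot g_1]=P_{s_0}L.$$
The finiteness of $P_{s_0}Q$ also shows that the average defining $g_1$ converges absolutely almost surely.

For $g_2$, use $P_vP_{s_0-v}=P_{s_0}$, Jensen's inequality, (6) and (8):
$$\mathsf E_x|g_2|^2\le\mathsf Ea^2\cdot P_{s_0}Q,\qquad \mathsf E_xg_2=P_{s_0}b,\qquad \mathsf E_x[(\hat x-x)\cdot g_2]=\mathsf E[va]\,\mathrm{div}P_{s_0}b=0.$$
The two means cancel, so $\check x$ is unbiased. Its reduction in MSE is at least
$$\varepsilon P_{s_0}L-\varepsilon^2\big(1+\sqrt{\mathsf Ea^2}\big)^2P_{s_0}Q=\varepsilon P_{s_0}(L-Q/2),$$
which is positive by Lemma 1. This proves (a).

For (b), we have $\mathsf E_x[a(v)\hat x]=x$ and $\mathsf E_x|a(v)\hat x|^2\le(|x|^2+ds_0)\,\mathsf Ea^2<\infty$. $\blacksquare$

## Appendix C: A Band-Limited Kernel

For a function $f$, let $f_s(x)=s^{-\beta}f(x/\sqrt s)$. The *spectrum* of $f$ is the support of its Fourier transform. The operator $P_u$ multiplies this transform by $e^{-u|\omega|^2/2}$. Put $N=d+2$.

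**Lemma 2.** *There is a smooth, radially decreasing probability density $\psi$ with the following properties, where $\zeta=-\frac12x\cdot\nabla\psi$.*

*(K1) $\psi\asymp\langle x\rangle^{-N}$, $\zeta\asymp|x|^2\langle x\rangle^{-N-2}$ and $|\nabla\psi|\le C\psi$.*

*(K2) For $s\le s'$, $\psi_s*\psi_{s'}\le C\psi_{s'}$. For $u>0$, $P_u\psi\le C(1+u)^{N/2}\psi$. For $u\ge1$, both $P_u\psi$ and $P_u\zeta$ are at least $cu^{-\beta}\psi$.*

*(K3) If $f$ is a Schwartz function with spectrum in $\{|\omega|\ge2\}$, then $|\nabla P_uf|\le C_fe^{-u}\psi$ for $u\ge0$.*

*(K4) Let $G=-\frac12x\psi$. There are vector fields $G^u$, jointly continuous in $(u,x)$, with $P_uG^u=G$ and $|G^u(x)|\le Ce^{u/4}|x|\psi(x)$.*

*Proof:* We use throughout the inequality $\langle x\rangle\le\sqrt2\langle x-y\rangle\langle y\rangle$.

Take a nonzero real radial Schwartz function $\eta$ with spectrum in $\{|\omega|\le1/8\}$. Then $\varphi=\eta^2*\langle\cdot\rangle^{-N-2}$ is smooth and radial, satisfies $\varphi\asymp\langle x\rangle^{-N-2}$, and has spectrum in $\{|\omega|\le1/4\}$. Set $\psi(x)=c_0\int_{|x|}^\infty r\varphi(r)\,dr$, where $c_0$ normalizes $\psi$. Then $\nabla\psi=-c_0x\varphi$. This gives (K1), and shows that $\psi$ and $G$ also have spectrum in $\{|\omega|\le1/4\}$.

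For the first claim of (K2), scale to $s'=1$. The convolution is at most $\psi(0)$ everywhere. For $|x|\ge1$ it is at most $\psi(x/2)+\psi_s(x/2)\le C|x|^{-N}$. The second claim follows from $\psi(x-y)\le C\psi(x)\langle y\rangle^N$. The third follows from $p_u\ge u^{-\beta}p_1$ by integrating over the unit ball around $x$.

In (K3), every Schwartz seminorm of the transform of $P_uf$ is at most a polynomial in $u$ times $e^{-2u}$. The same then holds for $P_uf$.

For (K4), take a smooth radial cutoff that equals one on $\{|\omega|\le1/4\}$ and vanishes outside $\{|\omega|\le1/2\}$. Let $\Gamma^u$ be the inverse transform of its product with $e^{u|\omega|^2/2}$, and put $G^u=\Gamma^u*G$. Then $P_uG^u=G$. Each Schwartz seminorm of $\Gamma^u$ is $O(e^{u/4})$, so
$$|G^u|+|\nabla G^u|\le Ce^{u/4}\langle x\rangle^{1-N}.$$
Since $G^u$ is odd, it vanishes at the origin, and the stated bound follows. $\blacksquare$

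## Appendix D: Proof of Sufficiency in Theorem 2(a)

Let $Z\to0$ solve (11), and put $Y=\min(Z,2q)$. Then
$$\beta Y+Z'\ge\frac{\beta Y^2}{4q}. \tag{13}$$
Indeed, if $Z\le2q$, the left side equals $\beta Z^2/(q+Z)\ge\beta Z^2/(3q)$. If $Z>2q$, it is at least $\beta q$, which equals the right side.

With $s=e^\tau$ and $u=v/s$, define
$$g(v,z)=\int_0^\infty\frac{Y(\tau)}{q(\tau)}\,ue^{-u}\sqrt s\;G^u(z/\sqrt s)\,d\tau .$$
By (K4), the norm of the integrand is at most $Cue^{-3u/4}|z|$, and the integral of this bound over $\tau$ is at most $C|z|$. This justifies the interchanges below.

*The linear term.* Let $\Psi(\tau,x)=\psi(x/\sqrt s)$, so that $\partial_\tau\Psi=\zeta(x/\sqrt s)\ge0$. The operator $P_v$ maps $\sqrt s\,G^u(\cdot/\sqrt s)$ to $\sqrt s\,G(\cdot/\sqrt s)$, whose divergence is $-\beta\Psi+\partial_\tau\Psi$. Also $\mathsf E[vue^{-u}]=q$. Hence (6) gives
$$L=2\int_0^\infty Y(\beta\Psi-\partial_\tau\Psi)\,d\tau .$$
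Use $Y\le Z$ in the second term and integrate by parts. The boundary term at infinity vanishes because $Z\to0$. By (13),
$$L\ge2Z(0)\psi+2\int_0^\infty(\beta Y+Z')\Psi\,d\tau\ge2Z(0)\psi+\frac\beta2\int_0^\infty\frac{Y^2}q\Psi\,d\tau .$$

*The quadratic term.* By (K4) and the Cauchy–Schwarz inequality,
$$|g(v,z)|^2\le C\int_0^\infty\frac{Y^2}{q^2}su^2e^{-3u/2}\Psi(\tau,z)\,d\tau\cdot\int_0^\infty\frac{|z|^2}s\Psi(\tau,z)\,d\tau .$$
The last factor is at most $C\int_0^\infty r\langle r\rangle^{-N}dr<\infty$, uniformly in $z$. By (K2), $P_v\Psi\le C(1+u)^{N/2}\Psi$. Moreover,
$$su^2e^{-3u/2}(1+u)^{N/2}\le Cvue^{-u}.$$
Taking the expectation over $v$ gives
$$Q\le C\int_0^\infty\frac{Y^2}q\Psi\,d\tau ,$$
which is finite because $Y^2/q\le4q$.

For small $\varepsilon>0$, the estimator $\hat x+\varepsilon g$ therefore reduces the MSE by $\varepsilon L-\varepsilon^2Q\ge2\varepsilon Z(0)\psi>0$ at every $x$. $\blacksquare$

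## Appendix E: Proof of Necessity in Theorem 2(a)

Suppose that $\hat x+g$ beats the MLE. Define
$$\ell(\tau)=\int\psi_sL,\qquad \alpha(\tau)=\int\zeta_sL .$$
By Lemma 1, $L$ is bounded and positive. Thus both functions are positive, $\ell$ is continuously differentiable, and $\ell'=-\beta\ell+\alpha$. We establish three properties of $\ell$ and then compare it with a solution of (11).

We use two facts about $J$. Scaling gives $J(f_s,w_s)=J(f,w)/s$. By the Cauchy–Schwarz inequality, convolving both arguments with the same probability density does not increase $J$. In particular,
$$J(P_v\psi_s,P_v\psi_s)\le\min\{d/v,\;J(\psi,\psi)/s\}. \tag{14}$$

**Step 1: $\ell\to0$.** Apply (7) with $f=w=\psi_s$. By (14), $\ell\le C\,\mathsf E\min(v,v^2/s)$, which tends to zero by dominated convergence.

**Step 2: there is $c_1>0$ such that**
$$(\log\ell)'\ge-\beta+c_1\min(1,\ell/q). \tag{15}$$

Fix a real radial Schwartz function $f$ with spectrum in $\{|\omega|\ge2\}$ and $f(0)=\psi(0)$. Both $f$ and $\psi$ are smooth and even, so $f-\psi=O(|x|^2)$ near zero. By (K1), $|f-\psi|\le C\zeta$ everywhere. Hence
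$$\ell\le\Big|\int f_sL\Big|+C\alpha .$$

We claim that $J(P_uf,P_u\zeta)\le Ce^{-u}$ for all $u>0$. For $u\le1$, the left side is at most $J(f,\zeta)$, which is finite because $\nabla f=O(|x|)$ near zero and $f$ is Schwartz. For $u\ge1$, (K2) and (K3) bound it by $Cu^\beta e^{-2u}$. This proves the claim.

Now (7), applied to $f_s$ and $\zeta_s$ with $u=v/s$, gives $(\int f_sL)^2\le Cq\alpha$. Thus $\ell\le C\sqrt{q\alpha}+C\alpha$. It follows that $\alpha\ge c_1\min(\ell,\ell^2/q)$, which is (15).

**Step 3: there is $C_1$ such that, for $0\le\tau\le\tau'$,**
$$\ell(\tau)\le C_1\ell(\tau')+C_1\int_\tau^{\tau'}q. \tag{16}$$

For $\tau'\le\tau+1$, this follows from $\ell'\ge-\beta\ell$. Otherwise $s'=e^{\tau'}\ge2s$, and
$$\int_\tau^{\tau'}q=\mathsf E\big[v(e^{-v/s'}-e^{-v/s})\big]\ge c\,\mathsf E\big[v\min(1,v/s)e^{-v/s'}\big].$$
Fix a real Schwartz function $\chi$ whose transform equals one on $\{|\omega|\le2\}$. Put
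$$f=\psi_s-\chi_{s'}*\psi_s,\qquad w=\psi_s+\psi_{s'} .$$
By (K2), $|\chi_{s'}*\psi_s|\le C\psi_{s'}$ and $|\nabla(\chi_{s'}*\psi_s)|\le C\psi_{s'}/\sqrt{s'}$. We claim that
$$vJ(P_vf,P_vw)\le C\min(1,v/s)\,e^{-v/s'}. \tag{17}$$

If $v\le s'$, pair the two terms of $f$ with the two terms of $w$. By (14), the left side of (17) is at most $C\min(1,v/s)+Cv/s'$, which suffices.

If $u=v/s'>1$, write
$$P_vf=\psi_s*\big(P_{u-1}(p_1-\chi*p_1)\big)_{s'} .$$
The function $p_1-\chi*p_1$ satisfies the hypothesis of (K3). With (K2), this gives $|\nabla P_vf|\le Ce^{-u}\psi_{s'}/\sqrt{s'}$ and $P_vw\ge cu^{-\beta}\psi_{s'}$. The left side of (17) is then at most $Cu^{1+\beta}e^{-2u}\le Ce^{-u}$. This proves (17).

Substituting (17) into (7), we obtain
$$\ell(\tau)\le C\ell(\tau')+C\Big[\big(\ell(\tau)+\ell(\tau')\big)\int_\tau^{\tau'}q\Big]^{1/2}.$$
The arithmetic–geometric mean inequality gives (16).

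**Step 4: comparison.** Put $\delta=c_1/(2\beta)$. Choose $\tau_0>0$ with $2C_1e^{-c_1\tau_0/2}<1$, and set
$$\Lambda=\frac{e^{\tau_0}}\delta,\qquad \varepsilon=\min\Big\{\frac1\Lambda,\ \frac{\beta}{2C_1(1+\Lambda)}\Big\}.$$
Note that $\varepsilon\le1/\Lambda<\delta$. Let $Z$ solve (11) with $Z(0)<\min\{\varepsilon\ell(0),q(0)/\Lambda\}$, and let $\rho=Z/\ell$. We show that $\rho<\varepsilon$ everywhere. Step 1 then gives (C).

Suppose that $\rho$ first reaches $\varepsilon$ at $\tau_2$. By (11) and (15),
$$(\log\rho)'\le\beta\frac Z{q+Z}-c_1\min(1,\ell/q).$$
On $[0,\tau_2]$ we have $Z\le\delta\ell$. At points of this interval where also $Z\le\delta q$, we get $Z/q\le\delta\min(1,\ell/q)$, and so
$$(\log\rho)'\le-\frac{c_1}2\min(1,\ell/q)<0. \tag{18}$$
Since $\rho'(\tau_2)\ge0$, it follows that $Z(\tau_2)>\delta q(\tau_2)$.

Let $\tau_1$ be the last point before $\tau_2$ at which $Z=q/\Lambda$. It exists by continuity. On $[\tau_1,\tau_2]$ we have
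$$q\le\Lambda Z\le\Lambda\varepsilon\ell\le\ell .$$
Put $\tau_*=\tau_1+\tau_0$. Because $Z$ decreases and $e^\tau q$ increases, $Z/q\le e^{\tau_0}/\Lambda=\delta$ on $[\tau_1,\tau_*]$. Hence $\tau_*<\tau_2$, and (18) gives
$$\rho(\tau_*)\le\varepsilon e^{-c_1\tau_0/2}.$$

On $[\tau_*,\tau_2]$, equation (11) gives $-Z'\ge\beta q/(1+\Lambda)$. Therefore
$$C_1\int_{\tau_*}^{\tau_2}q\le\frac{C_1(1+\Lambda)}\beta Z(\tau_*)\le\frac{\ell(\tau_*)}2 .$$
By (16), $\ell(\tau_*)\le2C_1\ell(\tau_2)$. Since $Z$ decreases, $\rho(\tau_2)\le2C_1\rho(\tau_*)<\varepsilon$. This contradicts the definition of $\tau_2$. $\blacksquare$

## Appendix F: Proofs of Corollaries 1 and 2

For a solution of (11), the positive function $R=e^{-\beta\tau}/Z$ satisfies
$$R'=-\frac{\beta e^{-\beta\tau}}{q+Z}.$$

For Corollary 1(a), choose $R(0)>\beta\int_0^\infty e^{-\beta\tau}q^{-1}d\tau$. Then $R$ stays bounded away from zero, so $Z\to0$. For $d\ge3$ the integral is finite because $q\ge q(0)e^{-\tau}$.

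For Corollary 1(b), suppose that $Z\to0$. Integrating $-Z'\le\beta q$ gives $Z\le\beta\phi$, so $q+Z\le(1+\beta)\phi$. Divergence of the integral would then make $R$ negative, which is impossible.

For Corollary 2(a), we have $\Pr(v>y)\le C(1+y)^{-1-\beta}$. Thus $\mathsf Ev<\infty$, and
$$\phi\le\mathsf E\min(v,v^2/s)=\frac2s\int_0^sy\Pr(v>y)\,dy+\int_s^\infty\Pr(v>y)\,dy .$$
This is $O(e^{-\tau/2})$ for $d=1$ and $O((1+\tau)e^{-\tau})$ for $d=2$. Corollary 1(b) applies in both cases.

For Corollary 2(b), note that $U$ is not constant. If $\gamma\le1$, then $\mathsf Ev=\infty$ and Theorem 1(b) applies. If $\gamma>1$, then $\mathsf Ev<\infty$. For a small fixed $\delta>0$ and large $s$,
$$q\ge cs\Pr(\delta s\le v\le s)\ge cs^{1-\gamma}.$$
Since $\gamma-1<\beta$, Corollary 1(a) and Theorem 2(b) apply. $\blacksquare$

## Appendix G: Proof of Proposition 1

Direct summation gives $\mathsf Ev<\infty$ and $\mathsf Ev^{5/4}=\infty$. Note that $v_{j+1}=v_j^2$. For $v_j\le s\le v_{j+1}$, the two neighboring atoms give
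$$\phi\ge c\big(v_j^{3/4}/s+v_j^{-1/2}\big).$$
This range of $s$ contributes at most
$$C\int_0^\infty\frac{s^{-1/2}\,ds}{v_j^{3/4}+v_j^{-1/2}s}=C\pi v_j^{-1/8}$$
to the integral in Corollary 1(b). The integral is therefore finite.

Suppose that a solution of (11) tends to zero, and write $Z[s]=Z(\log s)$. For $s\le s'$, the bounds $-Z'\le Z/2$ and $-Z'\le q/2$ give
$$Z[s']\ge Z[s]\sqrt{s/s'},\qquad Z[s]-Z[s']\le\tfrac12\mathsf E\big[v(e^{-v/s'}-e^{-v/s})\big].$$
Let $\theta=\limsup_j(-\log Z[v_j])/\log v_j$. The first bound gives $\theta\le1/2$. The second, with $s'\to\infty$, gives $Z[v_j]\le Cv_j^{-1/4}$, so $\theta\ge1/4$.

Put $s_1=v_j^{2\theta+3/4}$ and $s_2=v_j^{31/16}$, so that $v_j<s_1<s_2<v_{j+1}$. For large $j$ we have $Z[v_j]\ge v_j^{-\theta-1/16}$, and the first bound gives
$$Z[s_1]\ge v_j^{-2\theta+1/16}.$$
Splitting the expectation in the second bound at $v_j$ gives
$$Z[s_1]-Z[s_2]\le Cv_j^{3/4}/s_1+Ce^{-v_{j+1}/s_2}=O(v_j^{-2\theta}).$$
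Thus $Z[s_2]\ge\frac12v_j^{-2\theta+1/16}$ for large $j$. Applying the first bound once more,
$$Z[v_{j+1}]\ge\tfrac12v_j^{-2\theta+1/32}=\tfrac12v_{j+1}^{-\theta+1/64}$$
for all large $j$. This contradicts the definition of $\theta$. Hence (C) fails, and Theorem 2(a) completes the proof. $\blacksquare$

## Appendix H: Proof of Theorem 3

*Sufficiency.* Let $B=\{\|\Sigma\|<s_0\}$, where $\|\cdot\|$ is the operator norm, and put
$$D=\mathbb 1_B\,A\big(\Sigma-\mathsf E[\Sigma\mid B]\big),\qquad M_0=\mathsf E[D^{\mathsf T}D].$$
As $s_0\to\infty$, $M_0\to M$. We may therefore fix $s_0$ with $r=\operatorname{rank}M_0\ge3$. Note that $\mathsf ED=0$ and $\mathsf E[D^{\mathsf T}A\Sigma]=M_0$.

Let $M_0^+$ be the pseudoinverse and $\lambda(y)=y^{\mathsf T}M_0^+y$. Take the bounded field of James–Stein type
$$F(y)=-\frac{(r-2)M_0^+y}{1+\lambda(y)}.$$
On $B$, let $F^\Sigma$ be the convolution of $F$ with $\mathcal N(0,s_0I_d-\Sigma)$. Define
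$$\check x=A\hat x+D\,F^\Sigma(\hat x), \tag{19}$$
with zero correction outside $B$.

On $B$, the conditional mean of $F^\Sigma(\hat x)$ given $\Sigma$ is $P_{s_0}F(x)$, which does not depend on $\Sigma$. Since $\mathsf ED=0$, the estimator is unbiased for $Ax$. By Stein's identity, the cross term in its MSE is $2\,\mathrm{div}(M_0P_{s_0}F)$. By Jensen's inequality, the quadratic term is at most $P_{s_0}(F^{\mathsf T}M_0F)$. Finally,
$$2\,\mathrm{div}(M_0F)+F^{\mathsf T}M_0F=(r-2)\Big[-\frac{2r}{1+\lambda}+\frac{(r+2)\lambda}{(1+\lambda)^2}\Big]\le-\frac{(r-2)^2}{1+\lambda}.$$
The variance is thus reduced by at least $(r-2)^2P_{s_0}[(1+\lambda)^{-1}](x)>0$.

*Necessity.* Let $\operatorname{rank}M\le2$. Suppose that $A\hat x+g(\Sigma,\hat x)$ is unbiased and that its MSE nowhere exceeds that of $A\hat x$. Put $Q=\mathsf E_x|g|^2$ and $L=-2\,\mathsf E_x[g^{\mathsf T}A(\hat x-x)]$. As in Lemma 1, $Q\le L$ and both are bounded.

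For a compactly supported Lipschitz function $h$, integration by parts in $x$ gives
$$\int h^2L=4\int h\,\mathsf E_x[g^{\mathsf T}A\Sigma]\,\nabla h .$$
Fubini's theorem applies because $Q$ is bounded and $\mathsf E\|\Sigma\|^2<\infty$. Since $\mathsf E_xg=0$, we may replace $\Sigma$ by $\Sigma-\mathsf E\Sigma$ on the right. The Cauchy–Schwarz inequality then gives
$$\int h^2Q\le4\Big(\int h^2Q\Big)^{1/2}\Big(\int\nabla h^{\mathsf T}M\nabla h\Big)^{1/2},$$
so that $\int h^2Q\le16\int\nabla h^{\mathsf T}M\nabla h$.

Write $x=(x',x'')$ with $x'$ in the range of $M$ and $x''$ in its kernel. Take $h=h_n(x')\chi(x'')$, where $\chi$ is any smooth compactly supported function and
$$h_n(x')=\min\big\{1,\,(2-\log|x'|/\log n)^+\big\}.$$
If $M=0$, take $h_n=1$. Then $h_n\to1$ pointwise, and $\int|\nabla h_n|^2dx'\to0$ because $x'$ has dimension at most two. Fatou's lemma gives $\int\chi^2Q=0$ for every such $\chi$, so $Q=0$ almost everywhere. By mutual absolute continuity, $g=0$ almost surely under every $x$. Hence no unbiased estimator beats $A\hat x$. $\blacksquare$

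## References

[1] Y. Yilmaz and X. Wang, "Sequential decentralized parameter estimation under randomly observed Fisher information," arXiv:1211.3720.

[2] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *Ann. Statist.*, vol. 40, 2012.

[3] Y. Yilmaz, G. V. Moustakides, and X. Wang, "Sequential and decentralized estimation of linear regression parameters in wireless sensor networks," arXiv:1301.5701.

[4] R. W. Miller and C. B. Chang, "A modified Cramér–Rao bound and its applications," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[5] J. P. Shaffer, "The Gauss–Markov theorem and random regressors," *Amer. Statist.*, vol. 45, 1991.

[6] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[7] C. Stein, "The admissibility of Pitman's estimator of a single location parameter," *Ann. Math. Statist.*, vol. 30, 1959.

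[8] S. K. Perng, "Inadmissibility of various 'good' statistical procedures which are translation invariant," *Ann. Math. Statist.*, vol. 41, 1970.

[9] D. P. Foster and E. I. George, "A simple ancillarity paradox," *Scand. J. Statist.*, vol. 23, 1996.

[10] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, 1971.

[11] M. L. Eaton, "Markov chain conditions for admissibility in estimation problems with quadratic loss," in *State of the Art in Probability and Statistics*, IMS, 2001.

[12] L. D. Brown, "An ancillarity paradox which appears in multiple linear regression," *Ann. Statist.*, vol. 18, 1990.

[13] J. Spiess, "Unbiased shrinkage estimation," arXiv:1708.06436.

[14] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[15] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, 1951.

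[16] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951.

[17] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[18] K. L. Chung and W. H. J. Fuchs, "On the distribution of values of sums of random variables," *Mem. Amer. Math. Soc.*, no. 6, 1951.
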